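\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\renewcommand\paragraph[1]{\smallskip\noindent\textbf{#1.}}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\KB}{\mathsf{KB}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\fact}{\mathsf{fact}}
\newcommand{\Legal}{\mathsf{Legal}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\Bit}{\mathsf{Bit}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\PCSP}{\mathrm{PCSP}}
\newcommand{\Lat}{\mathcal{M}}
\newcommand{\PT}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\coNP}{\mathbf{coNP}}
\newcommand{\BH}{\mathbf{BH}}
\newcommand{\coBH}{\mathbf{coBH}}
\newcommand{\AC}{\mathbf{AC}^0}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\nto}{\not\to}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{When Can Precedents Become Rules?\\
Classifying Case Law Databases over $\ALC$}
\author{Claude}
\date{Autonomous unpublished manuscript}
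\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine which bodies of case law can be replaced by rules and which can be applied efficiently. The setting is the PriCL framework over the description logic $\ALC$, with permissibility given by supporting sets. The database is fixed, and the input is a set of atomic facts over a fixed vocabulary. For every database, permissibility is in $\PT$, $\NP$-complete, $\coNP$-complete, or both $\NP$-hard and $\coNP$-hard. Moreover, it is either decided by a finite list of norms with exceptions or LogSpace-hard. Deciding whether such a list exists is 2NExpTime-complete, and so is deciding tractability if $\PT\neq\NP$.

Up to polynomial-time equivalence, these problems are exactly the Boolean combinations of finite-domain constraint satisfaction problems (CSPs). Our classification thus extends the CSP dichotomy to its Boolean closure. If promise CSPs have a dichotomy, then each of these problems is in $\PT$ or complete for a level of the Boolean or parallel-query hierarchy. Conversely, under a circuit lower bound assumption for $\coNP$, this finer classification implies a non-uniform dichotomy for promise CSPs.
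\end{abstract}

\section{Introduction}

An organization that handles personal data must decide many times a day whether some action is legal. The law changes slowly, while the facts are numerous and different each time. If the law is a list of rules, the rules can be run on the facts as database queries. Much of privacy law, however, consists of precedents.

Backes, Bendun, Hoffmann and Marnau~\cite{pricl} formalized reasoning from precedents in their framework PriCL. There, an action is permitted if its legality follows from some applicable judicial assessments that are jointly consistent with the facts. They recommend $\ALC$ as the underlying logic, extract a norm from each decided privacy case, and ask whether the search through sets of assessments can be avoided. Their complexity analysis concerns the worst case over all databases. The user of one particular database has a different question: can \emph{this} body of case law be replaced by rules, and if not, can it at least be applied efficiently?

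The difficulty is that permissibility is not monotone. A new fact can make one precedent applicable and another inconsistent. The answer depends on both entailment and non-entailment tests, and hard tests may cancel each other. Classifying the tests one at a time therefore does not classify the database.

\paragraph{Our contribution}
We answer the question for all databases over $\ALC$, under the supporting-set semantics and for case descriptions made of atomic facts over a given vocabulary. All results hold for permissibility and for deducibility.
\begin{itemize}
\item Up to polynomial-time equivalence, databases express exactly the Boolean combinations of CSPs. Every such combination is in $\PT$, $\NP$-complete, $\coNP$-complete, or hard for both classes, according to a decidable criterion (Theorems~\ref{thm:rep} and~\ref{thm:class}). The proof uses a normal form in which no cancellation is left (Theorem~\ref{thm:nf}).
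\item A database either has a \emph{code}, a finite list of norms that gives the same answers, or it is LogSpace-hard. The normal form tells how many levels of exceptions a code needs (Theorem~\ref{thm:code}). The existence of a code is 2NExpTime-complete, as is tractability if $\PT\neq\NP$ (Theorem~\ref{thm:meta}).
\item For databases that are hard for both $\NP$ and $\coNP$, the exact complexity is tied to promise CSPs. A dichotomy for promise CSPs determines it in every case (Theorem~\ref{thm:bh}). Under a circuit lower bound assumption, the resulting classification in turn implies a non-uniform version of that dichotomy (Theorem~\ref{thm:converse}).
\end{itemize}

\paragraph{Related work}
Lutz and Wolter~\cite{lw} and Bienvenu et al.~\cite{bclw} connected query answering in $\ALC$ to CSPs and to finite unions of CSPs. We use their construction of templates from types. With the theorem of Bulatov~\cite{bulatov} and Zhuk~\cite{zhuk}, this connection classifies single entailment tests. First-order rewritability of such a test is NExpTime-complete for atomic queries~\cite{bclw}, and 2NExpTime-complete for conjunctive queries with inverse roles~\cite{fkl}. All these problems are monotone in the data.

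Ten Cate, Dalmau, Kolaitis and Wu~\cite{cdkw} study the expressive power of Boolean combinations of CSPs under the name of right query algorithms. They describe the first-order definable ones by acyclic conjunctive queries, so the equivalence of (a) and (b) in Theorem~\ref{thm:code} is essentially theirs. Guzm\'an-Pro and Martin~\cite{gm} classify a CSP whose inputs are promised to satisfy a second CSP. We borrow their use of exponential structures. We know of no earlier complexity classification of all Boolean combinations.

Wagner~\cite{wagner} and Rothe~\cite{rothe} located particular combinations, the exact colourability problems, in the Boolean hierarchy. Rothe's proof already combines a gap reduction with disjoint unions. Theorems~\ref{thm:bh} and~\ref{thm:converse} show that gaps play this role in general. Their proofs draw on the mind-change technique~\cite{ksw}, on easy/hard arguments~\cite{kadin,fps}, and on minimax strategies of small support~\cite{ly}. The lower bound in Theorem~\ref{thm:meta} is a succinct version of the tiling reduction for products by Willard~\cite{willard} and ten Cate and Dalmau~\cite{cd}.

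\section{Ingredients}\label{sec:ingredients}

We collect the parts of PriCL and of constraint satisfaction that we need.

\paragraph{The logic}
$\ALC$ concepts are built from concept names, $\top$ and $\bot$ using $\neg$, $\sqcap$, $\sqcup$, $\exists r$ and $\forall r$. Axioms have the form $C\sqsubseteq D$, $b:C$ or $(b,c):r$. A \emph{formula} is a Boolean combination of axioms, although single axioms suffice for our lower bounds. Different individual names may denote the same element. Satisfiability is decidable in exponential time~\cite{dl}.

\paragraph{Precedents}
A consistent case law database, viewed from a given court, supplies three things. The first is the world knowledge $\KB$. The second is a finite set of warranted \emph{assessments} $\pre\triangleright\fact$, each recording that a judge accepted the formula $\fact$ given the prerequisite $\pre$. The third is a finite set of \emph{binding} cases $D$, each with formulas $\mathsf{pres}_D$ and $\mathsf{facts}_D$. For a set $S$ of assessments, $\pre_S$ and $\fact_S$ denote the corresponding conjunctions.

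\begin{definition}[Permissibility and Deducibility]\label{def:perm}
Let $X$ be a case description and $\Gamma=\KB\wedge X$. A formula $f$ is \emph{permitted} under $X$ if there is a set $S$ of assessments such that
\begin{enumerate}[(1)]
\item $\Gamma\models\pre_S$,
\item $\Gamma\wedge\fact_S\models f$,
\item $\Gamma\wedge\fact_S\not\models\bot$, and
\item no binding case $D$ has both $\Gamma\wedge\mathsf{pres}_D\not\models\bot$ and $\Gamma\wedge\fact_S\wedge\mathsf{facts}_D\models\bot$.
\end{enumerate}
It is \emph{deducible} if $f$ is permitted and $\neg f$ is not.
\end{definition}

This is the supporting-set criterion behind the decision procedure of~\cite{pricl}. We take it as the definition and do not quantify over proof trees. The conflict test (4) occurs there in several variants, with or without $X$ and with facts or decision formulas. Our proofs apply to all of them.

\paragraph{Legal questions}
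A \emph{question} $Q$ consists of a database, a court, a formula $f$, a mode (permitted or deducible), and a finite vocabulary $\Sigma$ of concept and role names. Typically $f$ is $a:\Legal$ for an action $a$. An input is a conjunction $X$ of atomic facts $b:U$ and $(b,c):r$, with $U,r\in\Sigma$ and arbitrary individuals. We write $L(Q)$ for the set of inputs with answer yes, and $\Ind$ for the set of individuals named in $Q$.

\begin{example}\label{ex:cancel}
Let $\Sigma=\{\mathsf{recipient},\mathsf{forwards},\mathsf{Marketer}\}$, and let $\KB$ be
\[\mathsf{Affiliate}\sqsubseteq\neg\mathsf{Marketer}\sqcap\forall\mathsf{forwards}.\mathsf{Affiliate}.\]
The assessment $\top\triangleright a:\Legal\sqcap\forall\mathsf{recipient}.\mathsf{Affiliate}$ permits the transfer $a$ iff no forwarding chain leads from a recipient to a marketer. The assessment $a:\exists\mathsf{recipient}.\neg\mathsf{Affiliate}\triangleright a:\Legal$ permits it iff some chain does. Each alone requires a reachability test. Together they always permit the transfer.
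\end{example}

\paragraph{Structures}
Structures are finite, nonempty and relational, and nullary symbols are allowed. We write $X\to A$ if there is a homomorphism, and $X\sim A$ (\emph{equivalence}) if there are homomorphisms in both directions. The problem $\CSP(A)$ with \emph{template} $A$ is the class of all $X$ with $X\to A$. For the disjoint union and the direct product we have
\[X+Y\to A\iff X\to A\text{ and }Y\to A,\]
\[X\to A\times B\iff X\to A\text{ and }X\to B.\]
The one-element structures with all relations empty and all relations full are $\zero$ and $\one$. The \emph{exponential} $A^B$ consists of all maps from $B$ to $A$. A tuple $(g_1,\dots,g_k)$ lies in its relation $R$ if $(g_1(b_1),\dots,g_k(b_k))\in R^A$ for all $(b_1,\dots,b_k)\in R^B$. Thus
\[X\to A^B\iff X\times B\to A.\]

\paragraph{Case descriptions as structures}
Fill some argument positions of a symbol of $\Sigma$, possibly none or all, with names from $\Ind$. Regard the result as a symbol whose arguments are the remaining positions. An input $X$ then becomes a structure whose elements are its individuals outside $\Ind$, plus one isolated element. Up to isolated elements, every structure over this signature arises in this way. We identify inputs with their structures.

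\paragraph{Known results on CSPs}
Call $A$ \emph{easy} if there is a homomorphism $s\colon A\times A\times A\times A\to A$ with $s(x,y,z,x)=s(y,x,y,z)$ for all $x,y,z$. Say that $A$ has \emph{finite duality} if there is a finite set of \emph{obstructions} such that $X\nto A$ iff some obstruction maps to $X$.
\begin{description}
\item[(F1)] If $A$ is easy, then $\CSP(A)\in\PT$. Otherwise it is $\NP$-complete~\cite{bulatov,zhuk}. See~\cite{bkw} for this form of the criterion.
\item[(F2)] If $A$ has finite duality, the obstructions can be chosen to be trees~\cite{nt}. Otherwise $\CSP(A)$ is LogSpace-hard under $\AC$ reductions~\cite{lt}, and hence not in non-uniform $\AC$~\cite{fss}. Testing finite duality is in $\NP$~\cite{llt}.
\end{description}
Nullary symbols only add a constant-time test and obstructions consisting of one fact. Both properties hold for $\one$ and are preserved by products and by equivalence. If $A$ is easy, so is $A^B$, by applying $s$ pointwise. Unless stated otherwise, reductions are polynomial-time many-one.

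\section{Defining the Normal Form}\label{sec:nf}

We first translate questions into templates (Section~\ref{sec:templates}), and then remove the dependence on how a database is written (Section~\ref{sec:lattice}). Full proofs of all statements are in the Appendix.

\subsection{From Databases to Templates}\label{sec:templates}

A \emph{Boolean combination of CSPs} is a class obtained from finitely many CSPs over one signature by union, intersection and complement.

\begin{theorem}\label{thm:rep}
\begin{enumerate}[(1)]
\item For every question $Q$, the class $L(Q)$ is a Boolean combination of CSPs. The templates and the Boolean formula are computable in exponential time.
\item Every Boolean combination of CSPs is polynomial-time equivalent to $L(Q)$ for some question $Q$ without binding cases, in either mode.
\end{enumerate}
\end{theorem}

\subsection{The Canonical Lattice}\label{sec:lattice}

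Fix a Boolean combination $L$ of $\CSP(A_1),\dots,\CSP(A_k)$. Let $\chi(X)$ be $1$ if $X\in L$ and $0$ otherwise. As Example~\ref{ex:cancel} shows, the $A_i$ may be much harder than $L$. In the manner of Myhill and Nerode, we identify two situations if no further independent facts tell them apart:
\[X\equiv Y\quad\text{iff}\quad\chi(X+Z)=\chi(Y+Z)\text{ for all }Z.\]
It turns out that each class has a greatest member under $\to$.

\begin{theorem}[Normal form]\label{thm:nf}
One can compute a finite set $\Lat$ of products of the $A_i$, containing exactly one member of each $\equiv$-class, with the following properties. Here $\widehat X$ is the member of $\Lat$ with $\widehat X\equiv X$.
\begin{enumerate}[(1)]
\item $X\to\widehat X$ and $\chi(X)=\chi(\widehat X)$.
\item For $M\in\Lat$, we have $X\to M$ iff $\widehat X\to M$.
\item For $M\in\Lat$, we have $X\to M$ iff $\chi(X+M+Z)=\chi(M+Z)$ for all $Z\in\Lat$.
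\item Up to $\sim$, the set $\Lat$ contains $\one$, is closed under products, and depends only on $L$.
\end{enumerate}
\end{theorem}

By (1) and (2), $L$ is a Boolean combination of the problems $\CSP(M)$ with $M\in\Lat$. By (3), each of these is decided by a constant number of calls to $L$. So no hardness in $\Lat$ can cancel.

We write $\le$ for $\to$ on $\Lat$. This is a lattice order with least element $\widehat\zero$, in which $\widehat{X+Y}$ is the join of $\widehat X$ and $\widehat Y$. A chain $N_0<\dots<N_k$ has \emph{length} $k$. It is \emph{alternating} if $\chi(N_{i-1})\neq\chi(N_i)$ for all $i$.

\subsection{Where the Answer Changes}

\begin{definition}[Switch]
A \emph{switch} is a pair $M<N$ in $\Lat$ such that $\chi(N')\ne\chi(M)$ whenever $M<N'\le N$. It is \emph{positive} if $M\in L$ and \emph{negative} otherwise. It is \emph{hard} if $M^N$ is not easy.
\end{definition}

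Every switch embeds a CSP into $L$, and switches detect any hardness in $\Lat$.

\begin{lemma}\label{lem:switch}
\begin{enumerate}[(1)]
\item For a switch $(M,N)$, we have $X\to M^N$ iff $\chi(M+X\times N)=\chi(M)$.
\item If some member of $\Lat$ is not easy, then $M^N$ is not easy for some switch $(M,N)$. The same holds for finite duality in place of easiness.
\end{enumerate}
\end{lemma}

\section{Reasoning Tasks}\label{sec:tasks}

We consider three tasks: applying a database to new facts, replacing it by norms, and recognizing when either can be done.

\paragraph{Permissibility and deducibility}
The switches give the classification.

\begin{theorem}\label{thm:class}
Let $L$ be a Boolean combination of CSPs, for instance $L(Q)$.
\begin{enumerate}[(1)]
\item If there is a hard positive switch, $L$ is $\NP$-hard. Otherwise $L\in\coNP$.
\item If there is a hard negative switch, $L$ is $\coNP$-hard. Otherwise $L\in\NP$.
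\item There is no hard switch iff all members of $\Lat$ are easy. In that case $L\in\PT$.
\end{enumerate}
Hence $L$ is in $\PT$, $\NP$-complete, $\coNP$-complete, or both $\NP$-hard and $\coNP$-hard. The criterion is decidable.
\end{theorem}

Assuming $\NP\ne\coNP$, the four cases are exclusive. Part (2) then says exactly when the search for a supporting set reduces to one propositional satisfiability test.

\paragraph{Norm extraction}
We ask for norms that reproduce all answers of a database and can be enforced without a reasoner.

\begin{definition}[Code]
A \emph{code} is a list of norms $q_1\Rightarrow v_1,\dots,q_s\Rightarrow v_s$ followed by a default $v_{s+1}$. Each verdict $v_j$ is yes or no. Each condition $q_j$ is an existentially quantified conjunction of $\Sigma$-atoms with constants from $\Ind$. The first norm whose condition matches the facts decides, and the default applies if none does. The \emph{depth} is the number of $j$ with $v_j\neq v_{j+1}$. The code is \emph{acyclic} if, in each condition, the binary atoms without constants form a forest.
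\end{definition}

\begin{theorem}\label{thm:code}
For a question $Q$, the following are equivalent:
\begin{enumerate}[(a)]
\item an acyclic code decides $L(Q)$;
\item a first-order sentence, evaluated on the facts, decides $L(Q)$;
\item $L(Q)$ is in non-uniform $\AC$;
\item every member of $\Lat$ has finite duality.
\end{enumerate}
If they fail, $L(Q)$ is LogSpace-hard under $\AC$ reductions. If they hold, the least depth of a code is the greatest length of an alternating chain in $\Lat$. Every natural number occurs as this least depth.
\end{theorem}

By (c), adding order or arithmetic to a first-order policy language captures no further databases. Exceptions to exceptions, on the other hand, are needed. Consider the format in which some positive norm must apply and no negative norm may be violated~\cite{barth}. With conjunctive conditions it has depth at most two, so it misses databases that do have a code.

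\paragraph{Analyzing a database}
For the third task, the question $Q$, including its vocabulary, is the input.

\begin{theorem}\label{thm:meta}
Deciding whether $L(Q)$ has a code is 2NExpTime-complete. If $\PT\neq\NP$, so is deciding whether $L(Q)\in\PT$. Hardness holds in either mode, even without world knowledge, prerequisites or binding cases.
\end{theorem}
{\it Proof sketch.} The upper bound guesses the normal form along with certificates. For the lower bound, polynomially many conflicting assessments select one of exponentially many templates. The product of these templates contains a doubly exponential grid. A hard test cancels iff the grid can be tiled. See Appendix~\ref{app:meta}.

\section{Exact Complexity and Promise Problems}\label{sec:bh}

It remains to refine the fourth case of Theorem~\ref{thm:class}. Level $\BH_k$ of the Boolean hierarchy~\cite{cai} consists of the sets
\[\{x\mid\text{the number of $i$ with $x\in U_i$ is odd}\},\qquad U_1\supseteq\dots\supseteq U_k\text{ in }\NP.\]
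Their complements form $\coBH_k$. Their symmetric differences with sets in $\PT$ form $\PT\sd\BH_k$, the class of sets decidable with $k$ parallel $\NP$ queries~\cite{ksw}. We call the classes of these three kinds, for $k\geq1$, \emph{levels}.

For finite structures $A\to B$, the promise problem $\PCSP(A,B)$ asks to accept if $X\to A$ and to reject if $X\nto B$. The \emph{promise dichotomy} is the unproved statement that each such problem is in $\PT$ or $\NP$-hard; see~\cite{bg,bbko}.

For $M\le N$ in $\Lat$, write $M\rightsquigarrow N$ if there is a polynomial-time map from propositional formulas $\phi$ to structures $Y$ such that $\widehat Y=M$ if $\phi$ is satisfiable and $\widehat Y=N$ otherwise. An alternating chain $N_0<\dots<N_k$ is \emph{hard} if $N_0\rightsquigarrow N_i$ for all $i\ge1$.

\begin{theorem}\label{thm:bh}
Let $L$ be a Boolean combination of CSPs. Suppose that $\PCSP(M,B^N)$ is in $\PT$ or $\NP$-hard for all $M,B,N\in\Lat$ with $M\le B$ and $N\not\le B$. Let $k$ be the greatest length of a hard chain. If $k=0$, then $L\in\PT$. Otherwise $L$ is complete for
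\begin{enumerate}[(1)]
\item $\BH_k$, if all hard chains of length $k$ end outside $L$;
\item $\coBH_k$, if they all end inside $L$;
\item $\PT\sd\BH_k$, if both kinds occur.
\end{enumerate}
In particular, the promise dichotomy implies that every $L(Q)$ is in $\PT$ or complete for a level.
\end{theorem}

\begin{example}
Consider $\CSP(B)\setminus\CSP(A)$. For the cliques $A=K_3$ and $B=K_4$ it is $\BH_2$-complete~\cite{rothe}. Now let $A$ and $B$ be the templates of positive 1-in-3-SAT and not-all-equal-SAT. Again $\Lat$ is the chain $A<B<\one$, and both CSPs are $\NP$-complete. Only constant maps occur in tuples of $A^B$, so $A^B\sim A$. Thus $A<B$ and $B<\one$ are hard chains. But $\PCSP(A,B)\in\PT$~\cite{bg}, so the full chain is not hard unless $\PT=\NP$. This difference is therefore complete for $\PT\sd\NP$.
\end{example}

The appeal to promise problems is close to necessary. We show this under the following assumption, often written $\coNP\not\subseteq\text{io-}\NP/\mathrm{poly}$.
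\begin{description}
\item[(H)] For every polynomial $p$ and all large $n$, no nondeterministic circuit of size $p(n)$ recognizes the unsatisfiable propositional formulas of bit length $n$.
\end{description}

\begin{theorem}\label{thm:converse}
Assume (H), and suppose that every $L(Q)$ is in $\PT$ or complete for a level. Then every $\PCSP(A,B)$ is solved by polynomial-size circuits, or is $\NP$-hard under many-one reductions computed by randomized polynomial-size circuits with error at most $1/10$.
\end{theorem}
{\it Proof sketch.} We build a question that behaves like satisfiability when $X\to A$ and like unsatisfiability when $X\nto B$. An algorithm with one $\NP$ query has to commit to one behaviour, which reveals the status of $X$. A reduction from a higher level has to use both behaviours, which creates the gap. See Appendix~\ref{app:converse}.

\section{Conclusion}

For case law over $\ALC$, with supporting-set semantics and atomic case descriptions, one finite lattice determines whether a database can be replaced by rules and how deeply their exceptions must nest. If $\PT\ne\NP$, it also determines whether the database is tractable. The same analysis applies to every Boolean combination of CSPs.

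Our determination of the exact level above $\NP$ and $\coNP$ is conditional. By Theorem~\ref{thm:converse}, removing the condition would, under (H), prove a non-uniform dichotomy for all promise CSPs. We leave open whether that implication can be made uniform.

\appendix
\section{Postponed Proofs}

\subsection{Proof of Theorem~\ref{thm:rep}}\label{app:rep}

\paragraph{Part (1)}
Definition~\ref{def:perm} is a Boolean formula of exponential size over tests ``$X\wedge\psi$ is satisfiable''. Each $\psi$ has polynomial size, is independent of $X$, and names only individuals from $\Ind$. It suffices to express each test as a union of CSPs in exponential time. We follow the type construction of~\cite{lw,bclw}.

Let $\mathsf{cl}$ consist of the subconcepts of $\psi$ and the concept names of $\Sigma$. The \emph{type} of an element is the set of concepts from $\mathsf{cl}$ that it satisfies. Call a pair of types $(t,t')$ \emph{$r$-compatible} if $\forall r.C\in t$ implies $C\in t'$, and $\exists r.C\in\mathsf{cl}\setminus t$ implies $C\notin t'$.

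Let $v$ be an assignment of truth values to the axioms of $\psi$ that makes $\psi$ true. Let $T_v$ be the set of types realized in models of the inclusions that $v$ makes true. For $\theta\colon\Ind\to T_v$, call $(v,\theta)$ \emph{admissible} if $T_v\ne\emptyset$ and the following hold for the axioms of $\psi$:
\begin{itemize}
\item for each false $C\sqsubseteq D$, some type in $T_v$ contains $C$ but not $D$;
\item $c:C$ is true iff $C\in\theta(c)$;
\item for each true $(c,d):r$, the pair $(\theta(c),\theta(d))$ is $r$-compatible.
\end{itemize}

For admissible $(v,\theta)$, define an interpretation on the disjoint union of $T_v$ and $\Ind$. Label $t$ by $t$ and $c$ by $\theta(c)$, and interpret concept names by the labels. Let $r$ join all pairs with $r$-compatible labels, except the pairs $(c,d)$ for which $v$ makes $(c,d):r$ false. By induction on concepts, each element's type is its label. Indeed, compatibility preserves the universal requirements, and the witnesses for the existential ones lie in $T_v$. So this interpretation is a model of $\psi$. Let $A_{v,\theta}$ be its $\Sigma$-part, read as a structure on $T_v$ as in Section~\ref{sec:ingredients}.

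A homomorphism $X\to A_{v,\theta}$ interprets the remaining individuals of $X$ in this model, so $X\wedge\psi$ is satisfiable. Conversely, a model of $X\wedge\psi$ determines an admissible pair, and sending individuals to their types gives $X\to A_{v,\theta}$. There are exponentially many pairs, and each $T_v$ is computable in exponential time.

\paragraph{Part (2)}
We first pass to unary and binary symbols. Let $\ell\geq1$ bound the arities. For a template $A$, let $A^*$ consist of the $\ell$-tuples over $A$. For each $j$-ary symbol $R$ it has a unary relation $U_R$, containing the tuples whose first $j$ entries lie in $R^A$. It also has the binary relations $E_{ij}=\{(t,t')\mid t_i=t'_j\}$.

For a structure $Y$ over the new signature, build $Y^\flat$ from elements $(y,i)$ with $1\le i\le\ell$. Identify $(y,i)$ with $(y',j)$ whenever $E_{ij}(y,y')$ holds, and add $R((y,1),\dots,(y,j))$ whenever $U_R(y)$ holds. Then $Y\to A^*$ iff $Y^\flat\to A$, for every $A$. Moreover, every $X$ is equivalent to $Y^\flat$ for a $Y$ computable in polynomial time. Take one element for each fact of $X$ and one isolated element, and let the $U_R$ and $E_{ij}$ record symbols and equal entries. Replacing each $A$ by $A^*$ thus gives a polynomial-time equivalent problem.

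So let $L$ have a signature $\sigma$ of unary and binary symbols. Put $\Sigma=\sigma\cup\{u\}$ for a new role $u$. For a case description $X$, let $X_u$ be the $\sigma$-structure induced on the individuals $b$ with $(a,b):u$ in $X$, or $\zero$ if there are none. Every $\sigma$-structure is $X_u$ for an obvious $X$. For a template $A$, take fresh concept names $P_t$ for $t\in A$, and let
\[G_A=\forall u.\bigsqcup_{t\in A}C_t.\]
Here $C_t$ is the conjunction of $P_t$, of all $\neg U$ with $t\notin U^A$, and of all $\forall r.\neg P_{t'}$ with $(t,t')\notin r^A$. For any finite set $\mathcal A$ of templates we claim:
\begin{equation}\label{eq:gadget}
X\wedge\bigwedge_{A\in\mathcal A}a:G_A\text{ is satisfiable}\iff X_u\to A\text{ for all }A\in\mathcal A.
\end{equation}
Given a model, send each $b$ in $X_u$ to some $t$ such that $b$ satisfies $C_t$. This is a homomorphism. Given homomorphisms, interpret $\Sigma$ exactly as in $X$ and each $P_t$ as the preimage of $t$. This is a model.

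Write $L$ as a union of nonempty classes $L_j$. The class $L_j$ consists of the structures that map to all templates in a set $\mathcal A_j$ and to none in a set $\mathcal B_j$. Let $\pre_j$ assert of $a$ the conjunction of all $\neg G_B$ with $B\in\mathcal B_j$. Let $\fact_j$ assert of $a$ the conjunction of $\Legal$ and all $G_A$ with $A\in\mathcal A_j$. By~\eqref{eq:gadget}, we have $X_u\in L_j$ iff $X\models\pre_j$ and $X\wedge\fact_j$ is satisfiable. In particular, $\pre_j\wedge\fact_j$ is satisfiable.

Make each $\pre_j\triangleright\fact_j$ the only node of a decided case with description $\pre_j$. With trivial world knowledge and no binding cases, this is a consistent database. Let $f$ be $a:\Legal$. The empty set does not support $f$. If $S$ supports $f$, then $X_u\in L_j$ for each $j\in S$. If $X_u\in L_j$, then $\{j\}$ supports $f$. So $f$ is permitted iff $X_u\in L$.

Finally, $\Legal$ occurs only positively in the facts, so it can be made true everywhere in any model of $X\wedge\fact_S$. Hence $\neg f$ is never permitted, and the two modes agree.\qed

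\subsection{Proof of Theorem~\ref{thm:nf}}

For $I\subseteq\{1,\dots,k\}$ let $A_I=\prod_{i\in I}A_i$, with $A_\emptyset=\one$. Let $I(X)=\{i\mid X\to A_i\}$ and $p(X)=A_{I(X)}$. Then $X\to p(X)$ and $I(p(X))=I(X)$. Since $I(X+Z)=I(X)\cap I(Z)$ determines $\chi(X+Z)$, we get $X\equiv p(X)$. For the same reason, $\sim$ implies $\equiv$.

By definition, $X\equiv Y$ implies $X+Z\equiv Y+Z$. Each class is therefore closed under $+$, because $X\equiv Y$ gives $X+Y\equiv X+X\sim X$.

For each class, let $W$ be the sum of the finitely many $A_I$ in it, and put $p(W)$ into $\Lat$. Then $p(W)$ belongs to the class, and every $X$ in the class satisfies $X\to p(X)\to W\to p(W)$. This proves (1), where $\chi(X)=\chi(\widehat X)$ is the instance $Z=\zero$ of $X\equiv\widehat X$. The construction is effective, since in testing $\equiv$ one may replace $Z$ by $p(Z)$.

For (2), suppose $X\to M$. Then $\widehat X+M\equiv X+M\sim M$, so $\widehat X+M\to M$ by (1). The converse follows from $X\to\widehat X$.

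For (3), $X\to M$ implies $X+M\equiv M$, and the converse holds by (1). In testing $X+M\equiv M$, one may replace $Z$ by $\widehat Z$.

For (4), we have $\widehat\one\sim\one$. For $M,N\in\Lat$, part (2) gives $\widehat{M\times N}\to M\times N$, so these two structures are equivalent. The relation $\equiv$ depends only on $L$, and the greatest member of a class is unique up to $\sim$.\qed

\subsection{Proof of Lemma~\ref{lem:switch}}

(1) Let $Y=M+X\times N$. Since $M\to Y\to N$, we have $M\le\widehat Y\le N$. So $\chi(Y)=\chi(M)$ iff $\widehat Y=M$. This holds iff $X\times N\to M$, that is, iff $X\to M^N$.

(2) Let $M$ be maximal among the members of $\Lat$ that lack the property. Let $N\in\Lat$ be equivalent to the product of all members strictly above $M$. Then $M\le N$, and $N$ has the property. So $N$ is the least member strictly above $M$.

Suppose $\chi(M)=\chi(N)$, and consider any $Z$. If $Z\to M$, then $M+Z\sim M$ and $N+Z\sim N$. Otherwise $W=\widehat{M+Z}$ lies strictly above $M$, so $N\le W$. Then $M+Z\to N+Z\to W$, which gives $\widehat{N+Z}=W$. In both cases $\chi(M+Z)=\chi(N+Z)$. Hence $M\equiv N$, a contradiction.

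Thus $(M,N)$ is a switch. We have $M\sim N\times M^N$, since $M$ maps to both factors and evaluation maps the product to $M$. As $N$ has the property and $M$ lacks it, $M^N$ lacks it.\qed

\subsection{Proof of Theorem~\ref{thm:class}}

The hardness claims follow from Lemma~\ref{lem:switch}(1) and (F1). For membership in $\NP$, we claim that $X\in L$ iff there is an $N\in\Lat\cap L$ such that
\[X\to N\quad\text{and}\quad X\nto M^N\text{ for every negative switch }(M,N).\]

If $X\in L$, take $N=\widehat X$. For $M<N$, a homomorphism $X\to M^N$ would give $X\to X\times N\to M$, contradicting Theorem~\ref{thm:nf}(2). Conversely, let $X\notin L$ and $X\to N$ with $N\in\Lat\cap L$. Choose $M$ maximal among the members of $\Lat\setminus L$ with $\widehat X\le M\le N$. Then $(M,N)$ is a negative switch and $X\to M\to M^N$. This proves the claim.

If no negative switch is hard, all tests $X\nto M^N$ in the claim are in $\PT$, so $L\in\NP$. Complementing $L$ preserves $\Lat$ and exchanges positive and negative switches. This gives the statement about $\coNP$.

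For (3), if all members of $\Lat$ are easy, then so are all $M^N$. The converse is Lemma~\ref{lem:switch}(2). In that case we compute $\widehat X$ in polynomial time by solving $\CSP(M)$ for each $M\in\Lat$. The criterion is decidable because $\Lat$ is computable and easiness is a finite condition.\qed

\subsection{Proof of Theorem~\ref{thm:code}}

Every code is a first-order sentence, and first-order sentences can be evaluated in $\AC$. So (a) implies (b), and (b) implies (c). If (c) holds, Theorem~\ref{thm:nf}(3) puts $\CSP(M)$ in non-uniform $\AC$ for every $M\in\Lat$. Then (F2) gives (d).

Assume (d). Let $h(M)$ be the greatest length of an alternating chain that starts at $\widehat\zero$ and ends at or below $M$. The function $h$ is monotone. Also $\chi(M)=\chi(\zero)+h(M)\bmod 2$, since otherwise $M$ would extend a longest chain. Any alternating chain can be made to start at $\widehat\zero$ by replacing its first member or by prepending one. So $d=h(\widehat\one)$ is the greatest length of any alternating chain.

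For $1\le j\le d$, we have $h(\widehat X)\ge j$ iff $X\nto M$ for all $M$ with $h(M)<j$. By (F2), this holds iff one of finitely many forests maps to $X$. These forests are the sums of one obstruction for each such $M$. List them for $j=d,d-1,\dots,1$ with verdict $\chi(\zero)+j\bmod2$, and use the default $\chi(\zero)$. The first listed forest that maps to $X$ gives the verdict $\chi(X)$.

Now read each forest $O$ as a condition $q_O$ over $\Sigma$. The variables of $q_O$ may match individuals of $\Ind$, whereas a homomorphism from $O$ may not. To see that this is harmless, take a fresh copy $c'$ of each $c\in\Ind$. Let $X^\sharp$ contain all facts obtained from facts of $X$ by replacing any number of occurrences of names by their copies. Then $q_O$ matches $X$ iff $O\to X^\sharp$. For $\psi$ with individuals from $\Ind$, the formulas $X\wedge\psi$ and $X^\sharp\wedge\psi$ are equisatisfiable, since $c'$ may denote the same element as $c$. So the code returns $\chi(X^\sharp)=\chi(X)$. This proves (a), with depth at most $d$.

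Conditions are preserved by homomorphisms. Along an increasing chain, the deciding position in any code can therefore only move towards the front. An alternating chain of length $d$ thus forces depth at least $d$.

To realize a given $d$, apply the construction in Appendix~\ref{app:rep} to the class ``an odd number of the unary relations $U_1,\dots,U_d$ are nonempty''. This is a Boolean combination of CSPs, because emptiness of $U_i$ is a CSP. Filling the relations one at a time gives $d$ alternations. Testing whether at least $j$ of them are nonempty in $X_u$, for $j=d,\dots,1$, gives a code of depth $d$.

Finally, suppose (d) fails. By Lemma~\ref{lem:switch} and (F2), the $\AC$ map $X\mapsto M+X\times N$ reduces a LogSpace-hard problem to $L(Q)$ or to its complement. LogSpace is closed under complement, so $L(Q)$ is LogSpace-hard.\qed

\subsection{Proof of Theorem~\ref{thm:meta}}\label{app:meta}

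\paragraph{Upper bound}
By Theorems~\ref{thm:class} and~\ref{thm:code}, we must test whether all members of $\Lat$ have finite duality, or whether all are easy. For a single structure, both properties are in $\NP$.

Compute $A_1,\dots,A_k$ and a Boolean function $g$ with $\chi(X)=g(I(X))$, using Theorem~\ref{thm:rep} and the notation from the proof of Theorem~\ref{thm:nf}. There are at most doubly exponentially many sets $I$, and each $A_I$ has at most doubly exponential size. Guess two families $\mathcal F,\mathcal G$ of such sets, and do the following.
\begin{enumerate}[(i)]
\item For each $I\notin\mathcal F$, guess some $i\notin I$ and a homomorphism $A_I\to A_i$.
\item For each $J\in\mathcal G$, guess a certificate that $A_J$ has the property.
\item Check that $g(I)=g(I')$ whenever $I,I'\in\mathcal F$ include the same members of $\mathcal G$ as subsets.
\end{enumerate}

Suppose all steps succeed. By (i), every $I(X)$ lies in $\mathcal F$. Since $J\subseteq I(X)$ iff $X\to A_J$, step (iii) shows that $L(Q)$ is a Boolean combination of the $\CSP(A_J)$ with $J\in\mathcal G$. By Theorem~\ref{thm:nf}, each member of $\Lat$ is equivalent to a product of these $A_J$, and so has the property.

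Conversely, suppose all members of $\Lat$ have the property. Let $\mathcal F$ consist of all sets $I(X)$, and let $\mathcal G$ index the members of $\Lat$. If $I\notin\mathcal F$, then $I(A_I)\supsetneq I$, so (i) succeeds. Steps (ii) and (iii) succeed as well.

\paragraph{Tilings}
An instance consists of a set of tiles, relations $R_0,R_1$ on tiles, a tile $t_0$, and $n\geq1$ in unary. We must tile the square of side $2^{2^n}$ with $t_0$ at the origin, so that neighbours in direction $d\in\{0,1\}$ are related by $R_d$. This is 2NExpTime-hard by the usual encoding of computations~\cite{bgg}, with the input word written into the tile set.

We use a unary symbol $O$ and binary symbols $s_d$, $r_{d,j,z}$ and $e_d$, for $d,z\in\{0,1\}$ and $1\le j\le n$. Each element below has either the \emph{main} sort or a sort $(d,j)$ with $0\le j\le n$.

\paragraph{The factors}
Let $\iota=\iota_0\iota_1\dots\iota_n$ be a bit string, and let $i$ be the number written $\iota_1\dots\iota_n$, most significant bit first. The structure $F_\iota$ tracks bit $i$ of coordinate $\iota_0$. Its main elements are $0$ and $1$, and $O=\{0\}$. Its elements of sort $(d,j)$ are $(d,j,b,c)$, with $b\in\{0,1\}$ and $c\in\{<,=,>\}$. The edges are as follows.
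\begin{itemize}
\item $s_d$ leads from $b$ to $(d,0,b,=)$.
\item $r_{d,j,z}$ leads from $(d,j-1,b,c)$ to $(d,j,b,c')$. If $c$ is $=$, then $c'$ is the order relation of $\iota_j$ to $z$. Otherwise $c'=c$.
\item $e_d$ leads from $(d,n,b,c)$ to $b'$ under the following condition. If $d\neq\iota_0$ or $c$ is $>$, we require $b'=b$. If $d=\iota_0$ and $c$ is $=$, we require $(b,b')=(0,1)$. If $d=\iota_0$ and $c$ is $<$, we require $(b,b')=(1,0)$.
\end{itemize}
All $F_\iota$ have the same domain, and the presence of any edge depends on at most one bit of $\iota$.

Let $\Pi=\prod_\iota F_\iota$. Tuples of mixed sort are isolated in $\Pi$. Main tuples are the positions $(x_0,x_1)$ of the square, written in binary. Consider a path from a position $p$ with labels
\[s_d,\ r_{d,1,z_1},\ \dots,\ r_{d,n,z_n},\ e_d,\]
and let $m$ be the number written $z_1\dots z_n$. Before the last edge, each factor has compared its $i$ with $m$. So the path exists iff bit $m$ is the least significant zero of $x_d$. It then ends at the successor of $p$ in direction $d$.

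\paragraph{The target}
The main elements of the structure $T$ are the tiles, and $O=\{t_0\}$. Its elements of sort $(d,j)$ are $(d,j,t)$, where $t$ is a tile or $*$. The edges are as follows.
\begin{itemize}
\item $s_d$ leads from each tile $t$ to $(d,0,t)$.
\item $r_{d,j,z}$ leads from $(d,j-1,t)$ to $(d,j,t')$ iff $t=t'$ or $t=*$.
\item $e_d$ leads from $(d,n,t)$ to the tile $t'$ iff $(t,t')\in R_d$ or $t=*$.
\end{itemize}

We claim that $\Pi\to T$ iff a tiling exists. A homomorphism sends positions to tiles, since positions have outgoing $s_0$-edges. It sends the origin to $t_0$, and the paths above enforce $R_0$ and $R_1$.

Conversely, let $\lambda$ be a tiling, and send each position $p$ to $\lambda(p)$. Consider a tuple of sort $(d,j)$. If it is reached from a position $p$ by an $s_d$-edge and $j$ further edges, send it to $(d,j,\lambda(p))$. Here $p$ is unique, as the tuple stores its bits. Otherwise send it to $(d,j,*)$. Send isolated tuples anywhere. The $s_d$-edges are preserved by construction. An edge leaving a reached tuple leads to a tuple reached from the same $p$, or to the successor of $p$, so it is preserved. Edges leaving the other tuples are preserved because of $*$. This proves the claim.

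\paragraph{The database}
Add a binary symbol $E$ that is full in $T$ and in all $F_\iota$. Let $K$ have three elements, with $E$ as inequality and all other relations full. We use $X_u$ and the concepts $G_A$ from Appendix~\ref{app:rep}.

Take fresh concept names $\Bit_0,\dots,\Bit_n$. Define $G$ like $G_{F_\iota}$, but give each $C_t$ the conjunct $\beta\sqcup\forall r.\neg P_{t'}$ for every $r$ and $t'$, in place of the original edge conjuncts. Here $\beta\in\{\top,\bot,\Bit_\ell,\neg\Bit_\ell\}$ is the condition on $\iota$ under which $(t,t')$ is an $r$-edge. The concept $G$ has polynomial size. If each $\Bit_\ell$ is full or empty according to $\iota_\ell$, then $G$ is equivalent to $G_{F_\iota}$.

All assessments have prerequisite $\top$. Their facts are
\[\top\sqsubseteq\Bit_\ell,\qquad\top\sqsubseteq\neg\Bit_\ell\qquad(0\le\ell\le n),\]
\[a:G\sqcup\Legal,\qquad a:G_T\sqcap\Legal,\qquad a:G_K\sqcap\Legal.\]
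Each is satisfiable. As in Appendix~\ref{app:rep}, they form a consistent database, and the two modes agree for $f=a:\Legal$. We claim that $f$ is permitted iff
\begin{equation}\label{eq:three}
X_u\nto F_\iota\text{ for some }\iota,\quad\text{or}\quad X_u\to T,\quad\text{or}\quad X_u\to K.
\end{equation}

In the first case, the inclusions that spell $\iota$, together with $a:G\sqcup\Legal$, support $f$ by~\eqref{eq:gadget}. In the other two cases a single assessment does. Now suppose~\eqref{eq:three} fails and $X\wedge\fact_S$ is satisfiable. Then $S$ contains neither of the last two assessments, and its inclusions agree with some $\iota$. Interpret the $\Bit_\ell$ by $\iota$, the $P_t$ by a homomorphism $X_u\to F_\iota$, and $\Legal$ as empty. This is a model of $X\wedge\fact_S\wedge\neg f$. So $S$ does not support $f$.

If a tiling exists, every structure that maps to all $F_\iota$ maps to $T$. Then~\eqref{eq:three} always holds, so $L(Q)$ has a code and is in $\PT$. Suppose no tiling exists. For a graph $H$ with edge symbol $E$, take $X_u=\Pi+H$, with $E$ empty on $\Pi$. Then~\eqref{eq:three} holds iff $H$ is 3-colourable. For fixed $Q$ this is an $\AC$ reduction. So $L(Q)$ is $\NP$-hard and has no code.\qed

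\subsection{Proof of Theorem~\ref{thm:bh}}

\paragraph{Lower bound}
Let $N_0<\dots<N_k$ be a hard chain with $k\ge1$, and let $U_1\supseteq\dots\supseteq U_k$ be in $\NP$. Given $x$, compute structures $Y_1,\dots,Y_k$ such that $\widehat{Y_i}=N_0$ if $x\in U_{k+1-i}$ and $\widehat{Y_i}=N_i$ otherwise. Let $Y$ be their sum. If $x$ lies in exactly $c$ of the sets, then $\widehat Y=N_{k-c}$, and so $\chi(Y)=\chi(N_k)+c\bmod2$.

Thus $L$ is $\BH_k$-hard if $N_k\notin L$, and $\coBH_k$-hard if $N_k\in L$. If both kinds of chain exist, a polynomial-time test can choose between the two reductions. Then $L$ is hard for $\PT\sd\BH_k$.

\paragraph{Eliminating candidates}
For each triple $M,B,N$ in the hypothesis with $\PCSP(M,B^N)\in\PT$, fix an algorithm that halts in polynomial time on all inputs. Given $X$, run them all. If the algorithm for $M,B,N$ accepts, eliminate $N$. If it rejects, eliminate $M$. Let $S\subseteq\Lat$ be the set of survivors.

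We have $\widehat X\in S$. Indeed, $M\neq N$ in every triple. If $\widehat X=M$, the algorithm accepts. If $\widehat X=N$, then $X\times N\sim X\nto B$, so it rejects.

Let $M,N\in S$, and let $B\ge M$ satisfy $N\not\le B$. Then $\PCSP(M,B^N)$ is $\NP$-hard, since otherwise $M$ or $N$ would have been eliminated. Let $R_{M,B,N}$ be a reduction from satisfiability to this problem. For $M\in S$ and $S'\subseteq S$, put
\[Y=M+\sum_{N\in S'}\ \sum_{B\ge M,\ N\not\le B}R_{M,B,N}(\phi)\times N.\]
If $\phi$ is satisfiable, then $Y\sim M$. Suppose it is not, and let $B\in\Lat$. If $B$ is an upper bound of $\{M\}\cup S'$, then $Y\to B$. Otherwise the summand $M$, or some summand $R_{M,B,N}(\phi)\times N$, does not map to $B$. So $\widehat Y$ is the join of $\{M\}\cup S'$.

Let $J$ be the join of $S$. We have shown that $M\rightsquigarrow N$ for all $M\le N$ in $S$, and that $M\rightsquigarrow J$ for all $M\in S$. Hence every alternating chain in $S\cup\{J\}$ is hard.

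\paragraph{Upper bound}
For $N\in S$, let $g(N)$ be the greatest length of an alternating chain in $S\cup\{J\}$ that starts at or above $N$ and ends at $J$. Then $g\le k$, and $g$ is antitone. Moreover $\chi(N)=\chi(J)+g(N)\bmod2$, since otherwise $N$ could be prepended to a longest chain. Thus
\[X\in L\iff\chi(J)+g(\widehat X)\text{ is odd}.\]
The set $S$, the element $J$ and the table of $g$ are computed from $X$ in polynomial time. The condition $g(\widehat X)\ge i$ is in $\NP$, because it says that $X\to N$ for some $N\in S$ with $g(N)\ge i$.

It follows that $L\in\PT$ if $k=0$, and that $L\in\PT\sd\BH_k$ otherwise. In case (1), $\chi(J)=1$ forces $g\le k-1$. So $\chi(J)+g(\widehat X)\le k$ for every $X$, and the $\NP$ sets $\{X\mid\chi(J)+g(\widehat X)\ge i\}$ witness $L\in\BH_k$. Case (2) follows by complementing $L$.\qed

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

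In this proof, formulas are propositional. We first obtain short lists of formulas on which small circuits fail.

\begin{lemma}\label{lem:lists}
Assume (H), and let $p$ be a polynomial. For all large $n$ there are nonempty lists $\mathcal U_n$ of unsatisfiable and $\mathcal S_n$ of satisfiable formulas of length $n$, with polynomially many entries, such that the following holds for every nondeterministic circuit of size at most $p(n)$.
\begin{enumerate}[(i)]
\item If it accepts only unsatisfiable formulas, it accepts at most $1/10$ of $\mathcal U_n$.
\item If it accepts all unsatisfiable formulas, it accepts at least $9/10$ of $\mathcal S_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the circuits in (i). Suppose some distribution on them accepts each unsatisfiable formula with probability at least $1/20$. The disjunction of $20n$ independent samples misses a given unsatisfiable formula with probability at most $e^{-n}<2^{-n}$. So some such disjunction recognizes unsatisfiability at length $n$. For large $n$ this contradicts (H).

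By the minimax theorem, there is then a distribution on unsatisfiable formulas that each of these circuits accepts with probability at most $1/20$. There are only $2^{\mathrm{poly}(n)}$ circuits. By Hoeffding's inequality and a union bound, some list of polynomially many samples approximates all these probabilities within $1/20$. This list is $\mathcal U_n$.

For (ii), apply the same argument to the rejection of satisfiable formulas, with a conjunction of $20n$ circuits in place of the disjunction.\qed
\end{proof}

Fix $A\to B$, and let $\Lambda=\Lambda_1\cup\Lambda_0$, where
\begin{align*}
\Lambda_1&=\{(X,\phi)\mid X\to A\text{ and $\phi$ is satisfiable}\}\in\NP,\\
\Lambda_0&=\{(X,\phi)\mid X\nto B\text{ and $\phi$ is unsatisfiable}\}\in\coNP.
\end{align*}
Replace satisfiability by 3-colourability of a new binary relation. This shows that $\Lambda$ is polynomial-time equivalent to a Boolean combination of three CSPs, and hence to some $L(Q)$. By assumption, either $\Lambda\in\PT\sd\NP$, or $\Lambda$ is hard for $\BH_2$ or $\coBH_2$. Since $\Lambda\in\coBH_2$, hardness for $\BH_2$ would make these two classes equal. So two cases remain.

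In each case we apply Lemma~\ref{lem:lists} to fixed $\NP$ predicates with parameters of length $O(n)$ hard-wired. We choose $p$ to bound the size of their circuits. The finitely many small lengths are handled by tables.

\paragraph{Case 1: $\Lambda=T\sd V$ with $T\in\PT$ and $V\in\NP$}
Let $X$ have length $n$.

Suppose $X\to A$. Then $(X,\phi)\in\Lambda$ iff $\phi$ is satisfiable. So the $\NP$ predicate $(X,\phi)\in V\cap T$ holds exactly for the unsatisfiable $\phi$ with $(X,\phi)\in T$. By (i), we have $(X,\phi)\in T$ for at most $1/10$ of the $\phi$ in $\mathcal U_n$.

Suppose $X\nto B$. Then $(X,\phi)\in\Lambda$ iff $\phi$ is unsatisfiable. So the $\NP$ predicate $(X,\phi)\in V\setminus T$ holds exactly for the unsatisfiable $\phi$ with $(X,\phi)\notin T$. By (i), we have $(X,\phi)\in T$ for at least $9/10$ of the $\phi$ in $\mathcal U_n$.

A majority vote over $\mathcal U_n$ therefore solves $\PCSP(A,B)$ with circuits of polynomial size.

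\paragraph{Case 2: $\Lambda$ is $\coBH_2$-hard}
Let $h$ reduce the set
\[\{(\alpha,\beta)\mid\text{$\alpha$ is satisfiable or $\beta$ is unsatisfiable}\}\]
to $\Lambda$. Given a formula $\gamma$ of length $n$, draw $s$ from $\mathcal S_n$ and $u$ from $\mathcal U_n$, uniformly and independently. With variables renamed apart, compute
\[(X,\phi)=h(\gamma\wedge s,\ \gamma\vee u),\]
and output $X$. We always have $(X,\phi)\in\Lambda$: if $\gamma$ is satisfiable, so is $\gamma\wedge s$, and otherwise $\gamma\vee u$ is unsatisfiable.

Suppose $\gamma$ is unsatisfiable, and fix $s$. The $\NP$ predicate $h(\gamma\wedge s,\gamma\vee w)\in\Lambda_1$ holds only for unsatisfiable $w$. By (i), it holds for $w=u$ with probability at most $1/10$. So with probability at least $9/10$ we have $(X,\phi)\in\Lambda_0$, and hence $X\nto B$.

Suppose $\gamma$ is satisfiable, and fix $u$. The $\NP$ predicate $h(\gamma\wedge w,\gamma\vee u)\notin\Lambda_0$ holds for all unsatisfiable $w$, since for these the value of $h$ lies outside $\Lambda$. By (ii), it holds for $w=s$ with probability at least $9/10$. In that event $(X,\phi)\in\Lambda_1$, and hence $X\to A$.

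Thus $\gamma\mapsto X$ is the required reduction.\qed

\end{document}
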